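# Longitudinal Mediation Analysis with Crossed Summary Covariates of Known Distribution: Minimax Thresholds and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood based estimation of longitudinal mediation effects can be simplified by letting each conditional density depend on its own summary covariate. We study how many levels $m$ the summaries may have before $n$ subjects cease to suffice. We assume a fixed number of visits, binary variables after baseline, strong positivity, and baseline summaries with a known joint distribution. The summaries are crossed: every pair, except possibly two treatment summaries, has a bounded density ratio relative to independence. Risks are worst cases over such designs.

With one summary each for the treatment, mediator and outcome mechanisms, natural direct and indirect effects are root-$n$ estimable if and only if $m=O(n^2)$. They are consistently estimable if and only if $\log m=o(n)$. With three visits and a fourth nonconstant summary, $\exp(n^{o(1)})$ levels can already rule out consistency. With $q+1\ge3$ nonconstant summaries and at least $q$ visits, consistency holds for every polynomial $m$ and every density ratio bound if and only if $q$-query locally decodable codes of polynomial length do not exist.

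## 1 Introduction

Studies based on health records often adjust for covariates with very many levels. For example, the prescription of a drug may depend on the prescriber, a recorded blood pressure on the clinic that measures it, and cardiovascular risk on the patient's neighbourhood. Each variable may have more levels than there are subjects under follow-up. But different mechanisms depend on different variables, and one may hope that effects are then estimable even when no mechanism is.

Wang et al. (2023) developed targeted maximum likelihood estimators for the longitudinal mediation effects of Zheng and van der Laan (2017). Their Section 6.2 proposes to let each factor of the likelihood depend on the past through its own summary covariate. They control the remainder by estimating factors at the rate $o_P(n^{-1/4})$. An unrestricted function of $m$ equally likely levels can be estimated uniformly at that rate only if $m=o(n^{1/2})$.

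In this manuscript, we ask how far any estimator can go beyond this range. We fix the number of visits and assume binary variables after baseline, strong positivity, and crossed baseline summaries of known distribution. We obtain three results on the minimax absolute error, taken in the worst case over designs.

1. **Three summaries.** With one summary for each type of mechanism, root-$n$ estimation is possible exactly when $m=O(n^2)$, and consistent estimation exactly when $\log m=o(n)$. For $m\ge n^{2+\eta}$ with fixed $\eta>0$, the rate is $\min\{1,(\log m/n)^{1/2}\}$.
2. **Four summaries.** With at least three visits, this exponential range is lost. There are designs with $m=\exp\exp\{O(\sqrt{\log n\log\log n})\}$ in which no estimator is uniformly consistent, although each of three treatment summaries is independent of the outcome summary.
3. **Any fixed number of summaries.** With $q+1\ge3$ nonconstant summaries and at least $q$ visits, hard designs and $q$-query locally decodable codes can be converted into each other. The sizes change polynomially and the other parameters by constants.

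Knowledge of the baseline distribution matters. Without it, three pairwise independent summaries with $6n^2$ levels already rule out consistency.

The closest statistical work concerns a covariate shared by all mechanisms. Robins and Ritov (1997) showed that uniform consistency fails without restrictions on its effects. For a shared covariate with $m$ levels and unknown distribution, Zeng et al. (2024) showed that consistent estimation of a treatment effect requires $m=o(n\log n)$. They reach $m=o(n^2)$ under effect homogeneity, or for a variance-weighted effect with known covariate distribution. Recent theory for longitudinal path-specific effects uses product rate conditions (Ou, He and Nabi, 2026). Such conditions are sharp for point treatment effects in structure-agnostic models (Jin and Syrgkanis, 2024). None of these results covers distinct crossed summaries.

The closest work in coding theory is Briët, Dvir and Gopi (2019), who characterized locally decodable codes by the failure of a uniform law of large numbers. We use their argument in one direction of our equivalence. The other direction turns an arbitrary code into a lower bound for every estimator and is, to our knowledge, new.

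Section 2 describes the model and Section 3 the parameters. Section 4 gives a substitution estimator. Sections 5 and 6 contain the main results, and Section 7 discusses their limitations. The proofs are in the appendices.

## 2 Data and Model

We observe $n$ independent copies of
$$O=(L_0,A_1,R_1,Z_1,L_1,\dots,A_K,R_K,Z_K,L_K),$$
with empirical distribution $P_n$. The number of visits $K$ is fixed and the outcome is $Y=L_K$. The nodes after baseline are binary. We list them in time order as $X_1,\dots,X_J$, where $J=4K$, and write $\bar X_j=(X_1,\dots,X_j)$. They have three *types*: treatment ($A_t$), mediator ($Z_t$) and covariate ($R_t,L_t$).

### 2.1 Summary Covariates

Let $C_1,\dots,C_G$ be known functions of $L_0$, each with at most $m\ge2$ levels. Node $X_j$ is assigned the summary $C_{g(j)}$. Every summary is used, and nodes of different types have different summaries, so each summary has a type. A summary is *active* if it is not constant. Fix $\delta\in(0,1/4]$ and assume the following.

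**(A1) Summary model and strong positivity.** The conditional distribution of $X_j$ given its past is $p_j(\cdot\mid\bar X_{j-1},C_{g(j)})$. Its values lie in $[\delta,1-\delta]$, and it is otherwise unrestricted.

**(A2) Known baseline distribution.** The law $\nu$ of $(C_1,\dots,C_G)$ is known.

Assumption (A1) is the summary model of Wang et al. (2023), with the history after baseline retained in full. Assumption (A2) holds, for example, when subjects are sampled with replacement from a registry of baseline records. We identify $L_0$ with $(C_1,\dots,C_G)$, write $\nu_g$ for the law of $C_g$, and discard levels of probability zero.

### 2.2 Crossed Designs

**(A3) Crossing.** For a constant $\Lambda\ge1$ and any two distinct summaries that are not both of treatment type,
$$\nu(C_g=c,\,C_l=c')\le\Lambda\,\nu_g(c)\,\nu_l(c')\qquad\text{for all }c,c'. \tag{1}$$

The case $\Lambda=1$ means that these pairs are independent. Nothing is assumed about triples. For instance, the row, column and letter of a random cell of a Latin square satisfy (1) with $\Lambda=1$.

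A *design* consists of the assignment $g(\cdot)$ and the law $\nu$. It is *$\Lambda$-crossed* if (A3) holds. Its statistical model $\mathcal M$ contains all laws with baseline distribution $\nu$ that satisfy (A1).

## 3 Target Parameters

### 3.1 Natural Direct and Indirect Effects

For a history $v\in\{0,1\}^j$, collect the factors that use the summary $C_g$:
$$F_g^v(c)=\prod_{i\le j:\,g(i)=g}p_i(v_i\mid\bar v_{i-1},c).$$
Then $P(\bar X_j=v\mid L_0)=\prod_gF_g^v(C_g)$. Let $u=(\bar r,\bar z,\bar l)$ range over the values of the non-treatment nodes, and let $(\bar a,u)$ be the full history with treatments $\bar a$. The g-computation formula of Zheng and van der Laan (2017) becomes
$$\Psi^{\bar a,\bar a'}(P)=\sum_u l_K\,E_\nu\Big[\prod_{g\text{ covariate}}F_g^{(\bar a,u)}(C_g)\prod_{g\text{ mediator}}F_g^{(\bar a',u)}(C_g)\Big]. \tag{2}$$
Under their identification assumptions, this is the mean outcome under treatment $\bar a$ when mediators are drawn from their conditional distributions under $\bar a'$. Throughout, $\theta$ denotes either one of
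$$\mathrm{NDE}=\Psi^{\bar1,\bar0}-\Psi^{\bar0,\bar0},\qquad \mathrm{NIE}=\Psi^{\bar1,\bar1}-\Psi^{\bar1,\bar0}.$$

### 3.2 Minimax Risk

The *risk of a design* is $\inf_{\hat\theta}\sup_{P\in\mathcal M}E_P|\hat\theta-\theta(P)|$, where the estimator may use the design. We consider two suprema of this risk over $\Lambda$-crossed designs with at most $m$ levels per summary:

- $\mathcal R_n^\circ(m,\Lambda)$, over designs with exactly one summary of each type;
- $\mathcal R_n(q,m,\Lambda)$, over designs with at most $q+1$ active summaries.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $K,\delta,\Lambda$. Norms and inner products of functions of $C_g$ are taken under $\nu_g$.

## 4 Minimum Distance Estimation of the Likelihood

Define the weights
$$\pi_g^v(c)=E_\nu\Big[\prod_{l\ne g}F_l^v(C_l)\,\Big|\,C_g=c\Big].$$
They satisfy $P(\bar X_j=v\mid C_g)=F_g^v\pi_g^v$, and both factors lie in $[\delta^J,1]$. The function $F_g^v$ has no regularity. The weight, however, belongs to the known class
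$$\mathcal D_g=\Big\{c\mapsto E_\nu\Big[\prod_{l\ne g}f_l(C_l)\,\Big|\,C_g=c\Big]:\ \|f_l\|_\infty\le1\Big\},$$
which crossing can make small.

Let $\mathcal G$ be the set of $g$ for which (1) holds with every $l\ne g$. It contains all non-treatment summaries. With independent uniform signs $\varepsilon_i$, put
$$\mathfrak R_n=\max_{g\in\mathcal G}\ \max_{c_1,\dots,c_n}\ E\sup_{\pi\in\mathcal D_g}\frac1n\sum_{i=1}^n\varepsilon_i\pi(c_i).$$

Let $\mathcal T_g$ consist of the products of at most four functions, each either a member of $\mathcal D_g$ or the reciprocal of a member bounded below by $\delta^J$. Write $1_v$ for the indicator of $\{\bar X_j=v\}$, and define
$$d(P,P')=\max_{g\in\mathcal G}\max_v\sup_{t\in\mathcal T_g}\big|(P-P')[t(C_g)1_v]\big|,\qquad \hat P\in\arg\min_{P'\in\mathcal M}d(P_n,P').$$
This is a minimum distance estimator in the sense of Yatracos (1985). All effects are computed from the single likelihood $\hat P$, so the estimates lie in their joint parameter space.

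**Theorem 4.1 (Substitution estimator).** *For every $\Lambda$-crossed design,*
$$\sup_{P\in\mathcal M}E_P|\theta(\hat P)-\theta(P)|\lesssim\mathfrak R_n^{1/2}.$$
*If (1) holds for all pairs, the right side improves to $\mathfrak R_n$. If at most three summaries are active, then $\mathfrak R_n\le\Lambda\{2\log(2m)/n\}^{1/2}$.*

Appendix A contains the proof. The use of weights conditional on a factor's own summary is related to collaborative double robustness (van der Laan and Gruber, 2010). Moment balancing over one small class, with the other nuisance function unrestricted, appears in Hirshberg and Wager (2021), Kim et al. (2022) and Gu et al. (2026).

## 5 Three Summaries

### 5.1 Minimax Thresholds

**Theorem 5.1 (One summary of each type).** *Under (A1)–(A3), for all $n\ge1$ and $m\ge2$,*
$$\min\Big\{1,\sqrt{\frac{\log(2+m/n^2)}{n}}\Big\}\ \lesssim\ \mathcal R_n^\circ(m,\Lambda)\ \lesssim\ \min\Big\{1,\sqrt{\frac{\log m}{n}}\Big\}.$$
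*If $m\le\rho n^2$, then $\mathcal R_n^\circ(m,\Lambda)\lesssim n^{-1/2}$, with a constant that also depends on $\rho$. Consequently,*
$$\mathcal R_n^\circ(m_n,\Lambda)=O(n^{-1/2})\iff m_n=O(n^2),\qquad \mathcal R_n^\circ(m_n,\Lambda)\to0\iff\log m_n=o(n).$$

The upper bounds are proved in Appendix B and the lower bound in Appendix C.

The threshold $n^2$ has a simple explanation. Each weight is bilinear in the other two factors. It can therefore be estimated from pairs of subjects, one for each factor, with pointwise variance of order $1/n+m/n^2$. This enters a higher order correction in the spirit of Robins et al. (2008). Beyond $n^2$ levels, many weak effects shared by all three mechanisms can be hidden. The resulting logarithm is familiar from sparse signal detection (Baraud, 2002).

### 5.2 Unknown Baseline Distribution

**Proposition 5.2 (Removing (A2)).** *Assume (A1) and (A3), with one summary of each type, and let $\nu$ be unknown.*

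*(i) If $m\ge6n^2$, the minimax risk is at least a positive constant, even for $\Lambda=1$.*

*(ii) Given $n_u$ additional independent records of $L_0$ alone, it is $\lesssim(\log m/n)^{1/2}+(m/n_u)^{1/2}$.*

Part (i) is proved in Appendix C and part (ii) in Appendix B. At $m=6n^2$, knowing $\nu$ thus changes the risk from a constant to the root-$n$ rate.

## 6 Four or More Summaries

### 6.1 Three Treatment Decisions

Successive treatment decisions may use different summaries. The next result shows that Theorem 5.1 does not extend to three such decisions.

**Theorem 6.1 (Four active summaries).** *Let $K\ge3$. There is a sequence $m_n=\exp\exp\{O(\sqrt{\log n\log\log n})\}$ such that*
$$\liminf_{n\to\infty}\mathcal R_n(3,m_n,1)>0.$$

Appendix D gives the construction, which uses the matching vector codes of Efremenko (2012), developed from Yekhanin (2008). Each treatment is independent of the outcome summary, but the parity of the three treatments is not. All conditional probabilities lie in $[1/4,3/4]$, so the difficulty does not come from weak positivity.

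### 6.2 Equivalence with Locally Decodable Codes

A binary code is *locally decodable with $q$ queries* if any message bit can be recovered, with probability at least $1/2+\eta$, from $q$ randomly and nonadaptively chosen positions. This must hold even after a fraction $\eta'$ of the codeword is corrupted. In a family of codes, $\eta,\eta'>0$ are fixed. We work with the following form.

**Definition.** A *$(q,\Gamma,\epsilon)$-code with $k$ bits and length $N$* consists of maps $e_t:\{\pm1\}^k\times[N]\to\{\pm1\}$, $t\le q$, and a random *query* $(S,B_1,\dots,B_q)\in[k]\times[N]^q$. The index $S$ is uniform, and for an independent uniform message $x$,
$$\Pr(B_t=b\mid S=s)\le\frac\Gamma N\quad\text{for all }t,b,s,\qquad E\Big[x_S\prod_{t=1}^qe_t(x,B_t)\Big]\ge\epsilon .$$

We use two known facts, for fixed $q$ and fixed parameters.

**(C1)** Either kind of code, with $k$ bits and length $N$, yields the other kind with the same $q$, with $\Omega(k)$ bits and length $O(N)$. The new parameters depend only on the old ones (Katz and Trevisan, 2000; Briët, Dvir and Gopi, 2019). Appendix E.3 gives the translation to our notation.

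**(C2)** For $q\ge3$, a locally decodable code has length $\Omega\{k^{q/(q-2)}/(\log k)^{O(1)}\}$. This is due to Kerenidis and de Wolf (2004) for even $q$, to Alrabiah et al. (2023) for $q=3$, and to Basu et al. (2025) and Janzer and Manohar (2025) for the other odd $q$.

**Theorem 6.2 (Codes and hard designs).** *Fix $q\ge2$.*

*(i) Let $K\ge q$. For all $\Gamma,\epsilon$ there are $\kappa,\Lambda,\eta>0$ such that, for all large $n$, a $(q,\Gamma,\epsilon)$-code with at least $\kappa n^2$ bits and length $N$ implies*
$$\mathcal R_n(q,\kappa n^3N,\Lambda)\ge\eta .$$

*(ii) For all $\Lambda\ge1$ and $\eta>0$ there is $\epsilon>0$ such that, for all large $n$, the inequality $\mathcal R_n(q,m,\Lambda)>\eta$ implies that a $(q,2\Lambda,\epsilon)$-code with $n$ bits and length $2m$ exists.*

**Corollary 6.3 (Consistency).** *Under (A1)–(A3):*

*(a) $\mathcal R_n(2,m_n,\Lambda)\to0$ if and only if $\log m_n=o(n)$.*

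*(b) If $q\ge3$ and $0<b<q/(q-2)$, then $\mathcal R_n(q,n^b,\Lambda)\to0$.*

*(c) Let $2\le q\le K$. Then $\mathcal R_n(q,n^b,\Lambda)\to0$ for all $b>0$ and $\Lambda\ge1$ if and only if no family of $q$-query locally decodable codes has $k\to\infty$ and length polynomial in $k$.*

Appendix E contains the proofs. To our knowledge, the existence question in (c) is open for every fixed $q\ge3$.

Part (i) of Theorem 6.2 needs more than a large value of $\mathfrak R_n$. The analyst sees the queried positions and may learn the codeword from the treatments. Variation in decoding accuracy between queries may also serve as an instrument. The proof removes both sources of information, without assuming that the code is linear or decodes perfectly.

## 7 Discussion

With crossed summaries of known distribution, mediation effects can be estimable far beyond the range in which the likelihood factors are. For one summary of each type, the root-$n$ range is $m=O(n^2)$, compared with $m=o(n^{1/2})$ from the usual rate condition. With more summaries, a general consistency guarantee is limited by the length of locally decodable codes.

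Several questions remain. We prove rates and do not establish asymptotic efficiency or a fast algorithm for $\hat P$. The bounds in Theorem 5.1 differ by at most a factor $\sqrt{\log n}$ when $n^2\ll m\le n^{2+o(1)}$. Theorem 6.2 loses polynomial factors, and particular designs can be much easier than the worst case. Finally, the lower bounds in Section 6 use dependent treatment summaries. We have not determined the threshold for four or more summaries when those pairs are crossed as well.

## Appendix A: The Substitution Estimator

**Sampling error.** The class $\mathcal D_g$ is symmetric and contains $\pm1$, so $\mathfrak R_n\gtrsim n^{-1/2}$. Reciprocals and squares are Lipschitz on the relevant ranges, and $4ab=(a+b)^2-(a-b)^2$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) therefore bounds the Rademacher average of $\mathcal T_g$ by a multiple of $\mathfrak R_n$. Symmetrization gives
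$$E\,d(P,\hat P)\le2E\,d(P,P_n)\lesssim\mathfrak R_n. \tag{3}$$

**Reduction to the weights.** Take $P,P'\in\mathcal M$, mark quantities under $P'$ by a prime, and put $d=d(P,P')$. Define $\|f\|_g=\sup_{r\in\mathcal D_g}|\langle r,f\rangle|$. Replacing the factors in (2) one at a time gives
$$|\theta(P)-\theta(P')|\lesssim\max_{g\in\mathcal G}\max_v\|F_g^v-F_g'^{\,v}\|_g. \tag{4}$$
For $g\in\mathcal G$ and $r\in\mathcal D_g$, with indices suppressed,
$$\langle r,F-F'\rangle=(P-P')[(r/\pi)1_v]+E_\nu[rF'(\pi'-\pi)/\pi].$$
Hence
$$\|F_g^v-F_g'^{\,v}\|_g\lesssim d+\|\pi_g^v-\pi_g'^{\,v}\|_1. \tag{5}$$

**General crossed designs.** The weight $\pi_g^v$ is the product, over $i\le j$ with $g(i)\ne g$, of
$$w_i=\pi_g^{\bar v_i}/\pi_g^{\bar v_{i-1}}=P(X_i=v_i\mid\bar X_{i-1}=\bar v_{i-1},C_g).$$
For $g\in\mathcal G$, the functions $w_i,w_i',w_iw_i',w_i'^2$ belong to $\mathcal T_g$. Therefore
$$\delta^J\|w_i-w_i'\|_2^2\le P[(w_i-w_i')^21_{\bar v_{i-1}}]=(P-P')\big[(w_i-w_i')(1_{\bar v_i}-w_i'1_{\bar v_{i-1}})\big]\le4d .$$
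It follows that $\|\pi_g^v-\pi_g'^{\,v}\|_1\lesssim d^{1/2}$. Equations (3)–(5) and Jensen's inequality prove the first claim.

**All pairs crossed.** Now $\mathcal G$ contains every index. Pair $\pi_g^v-\pi_g'^{\,v}$ with its sign and replace the factors one at a time. This gives
$$\|\pi_g^v-\pi_g'^{\,v}\|_1\le\sum_{l\ne g}\|F_l^v-F_l'^{\,v}\|_l. \tag{6}$$
If $v$ has length $j$, then $F_l^v=F_l^{\bar v_{j-1}}$ for $l\ne g(j)$. Induction on $j$, using (5) and (6) with $g=g(j)$, shows that $\|F_g^v-F_g'^{\,v}\|_g\lesssim d$ for all $g,v$. The second claim follows.

**At most three active summaries.** A constant $C_g$ contributes at most $n^{-1/2}$ to $\mathfrak R_n$. For an active $C_g$ with $g\in\mathcal G$, choose two other summaries $C_l,C_{l'}$ that include all remaining active ones. By the Cauchy–Schwarz inequality and (1),
$$\big|E_\nu[f(C_l)f'(C_{l'})\mid C_g=c]\big|\le\Lambda\|f\|_2\|f'\|_2 .$$
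In orthonormal bases, this bilinear form is a matrix $T_c$ with dimensions at most $m$ and norm at most $\Lambda$. The matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1) gives
$$E\Big\|\sum_{i\le n}\varepsilon_iT_{c_i}\Big\|\le\Lambda\{2n\log(2m)\}^{1/2}. \tag{7}$$
This proves the last claim. The same inequality is a known route to the exponential lower bound for two-query codes. ∎

## Appendix B: Upper Bounds for Three Summaries

With one summary of each type, (1) holds for all pairs. The general upper bound in Theorem 5.1 follows from Theorem 4.1 and $|\theta|\le1$.

### B.1 The Root-$n$ Bound

Let $m\le\rho n^2$, and allow constants to depend on $\rho$. We may assume that $n$ is large.

**Pilot estimator.** Enlarge $\mathcal D_g$ by requiring only $\|f_l\|_2\le1$. Its members are bounded by $\Lambda$, and (7) still bounds its Rademacher average. Equations (3) and (5) remain valid, while (6) now holds with the $L^2$ norm on the left. The Efron–Stein inequality gives $\operatorname{var}d(P,P_n)\lesssim1/n$. Thus half of the sample yields weights $\check\pi_g^v\in[\delta^J,1]$ such that
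$$\beta:=\max_{g,v}\|\check\pi_g^v-\pi_g^v\|_2^2\quad\text{satisfies}\quad E\beta\lesssim\frac{\log m}n\lesssim n^{-1/2}.$$
Condition on this half of the sample.

**Recursive correction.** From boundedly many fresh subsamples of size $n_1\asymp n$, we construct random functions $\tilde F=\tilde F_g^v$ satisfying
$$\|E\tilde F\|_\infty\lesssim1,\qquad\|E\tilde F-F\|_1\lesssim\beta,\qquad\operatorname{var}\langle t,\tilde F\rangle\lesssim\|t\|_2^2/n\quad\text{for all }t. \tag{8}$$
For the empty history take $\tilde F=1$. For $v$ of length $j$, only $g=g(j)$ needs a new construction. Let $l,l'$ be the other indices, and build $\tilde F_l^v,\tilde F_{l'}^v$ from disjoint subsamples. With one further subsample, set
$$\tilde\pi(c)=E_\nu[\tilde F_l^v\tilde F_{l'}^v\mid C_g=c],\qquad\tilde w=\frac2{\check\pi}-\frac{\tilde\pi}{\check\pi^2},\qquad\tilde F(c)=\frac{\tilde w(c)}{n_1\nu_g(c)}\sum_{i=1}^{n_1}1\{C_{g,i}=c,\ \bar X_{j,i}=v\}.$$

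By independence and induction, $\|E\tilde\pi\|_\infty\lesssim1$ and $\|E\tilde\pi-\pi\|_1\lesssim\beta$. The first two parts of (8) follow from
$$E\tilde F-F=-\frac F{\check\pi^2}\big\{(\pi-\check\pi)^2+\pi(E\tilde\pi-\pi)\big\}.$$

For the variance, consider a fixed kernel $H$ on $\nu_l\otimes\nu_{l'}$. Expand $\tilde F_l^v$ and $\tilde F_{l'}^v$ about their means. Apply (8) once to each linear term and twice to the bilinear term. This gives
$$\operatorname{var}\langle H,\tilde F_l^v\otimes\tilde F_{l'}^v\rangle\lesssim\frac{\|\int|H|\,d\nu_l\|_2^2+\|\int|H|\,d\nu_{l'}\|_2^2}n+\frac{\|H\|_2^2}{n^2}. \tag{9}$$

The kernel of $\tilde\pi(c)$ is $H(b,b')=\nu(b,b'\mid c)/\{\nu_l(b)\nu_{l'}(b')\}$. Its marginal integrals are at most $\Lambda$, and
$$\|H\|_2^2\le\Lambda\sum_{b,b'}\frac{\nu(b,b'\mid c)}{\nu_{l'}(b')}\le\Lambda^2m .$$
Hence $E\tilde w(c)^2\lesssim1+m/n^2\lesssim1$ for every $c$.

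The kernel of $\langle t,\tilde\pi\rangle$ is $E_\nu[t\mid b,b']\,\nu(b,b')/\{\nu_l(b)\nu_{l'}(b')\}$. Its squared norm is at most $\Lambda\|t\|_2^2$, so $\operatorname{var}\langle t,\tilde\pi\rangle\lesssim\|t\|_2^2/n$. Conditioning on $\tilde w$ now gives
$$\operatorname{var}\langle t,\tilde F\rangle\le n_1^{-1}E\|t\tilde w\|_2^2+\operatorname{var}\langle t\pi F,\tilde w\rangle\lesssim\|t\|_2^2/n,$$
which completes the induction.

Finally, substitute independent estimates of the two factors into each term of (2). By (8) and (9), the conditional bias is $O(\beta)$ and the conditional variance is $O(1/n)$. Averaging over the pilot proves the bound. ∎

### B.2 Proof of Proposition 5.2(ii)

Define $\|\mu\|_\square=\sup_{|f_g|\le1}|\int\prod_gf_g\,d\mu|$. Let $\hat\nu$ be a $\Lambda$-crossed law closest in this norm to the empirical law of the additional records. The supremum is attained among at most $2^{3m}$ sign patterns. Hoeffding's inequality therefore gives $E\|\hat\nu-\nu\|_\square\lesssim(m/n_u)^{1/2}$.

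Compute $\hat P$ for the design $\hat\nu$, extending test functions by zero to its null levels. Let $P'$ have baseline law $\hat\nu$ and the true conditional distributions, completed arbitrarily on null levels of $\nu$. Both $d(P,P')$ and $|\theta(P)-\theta(P')|$ are $\lesssim\|\hat\nu-\nu\|_\square$. Appendix A gives
$$|\theta(\hat P)-\theta(P')|\lesssim d(P',\hat P)\le2d(P',P)+2d(P,P_n).$$
Since (7) holds for arbitrary points $c_i$, the last term has mean $\lesssim(\log m/n)^{1/2}$. ∎

## Appendix C: Lower Bounds for Three Summaries

We use a standard testing bound.

**Lemma C.1.** *Suppose that $\theta=0$ under one prior, and that $\theta\le-\Delta$ with probability at least $3/4$ under another. If the two marginal laws of the sample are within $1/2$ in total variation, the minimax risk is at least $\Delta/16$.*

*Proof.* If $\hat\theta$ has maximal risk $R$, the two errors of the test $\{\hat\theta\le-\Delta/2\}$ sum to at most $4R/\Delta+1/4$. They must sum to at least $1/2$. ∎

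Call the summaries $C_A,C_Z,C_L$, and put $z_0=3/8$ and $z_1=5/8$. For $|f_A|,|f_Z|\le1/8$ and $|h|\le1/4$, give $A_1,Z_1,Y$ the conditional success probabilities
$$\tfrac12+f_A(C_A),\qquad z_{A_1}+f_Z(C_Z),\qquad\tfrac12+A_1Z_1h(C_L). \tag{10}$$
All other nodes are fair coins, so (A1) holds. If $C_Z$ and $C_L$ are independent, then
$$\mathrm{NDE}=(z_0+E_\nu f_Z)E_\nu h,\qquad\mathrm{NIE}=\tfrac14E_\nu h .$$
Thus $\theta\le E_\nu h/4$ whenever $E_\nu h\le0$. The *null law* has $f_A=f_Z=h=0$. Comparing it with $f_A=f_Z=0$, $h=-1/(4\sqrt n)$ gives the lower bound $n^{-1/2}$.

### C.1 The Lower Bound in Theorem 5.1

It remains to treat the case in which $\rho=m/n^2$ exceeds a large constant. Let $V=\mathbb F_2^r$, with $m/2<|V|\le m$. Take $C_A,C_Z$ independent and uniform on $V$, and $C_L=C_A+C_Z$. This design is $1$-crossed.

**A bounded function with a large triple correlation.** For $u\in\{\pm1\}^k$, use the classical Riesz product
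$$\Phi(u)=\tfrac1{16}\operatorname{Im}\prod_{j=1}^k(1+\mathrm ik^{-1/2}u_j).$$
It has mean zero and satisfies $|\Phi|\le e^{1/2}/16<1/8$. Changing one coordinate changes it by $O(k^{-1/2})$. For independent uniform $u,v$, with coordinatewise product $uv$, summing the cubes of the Fourier coefficients gives
$$T:=E[\Phi(u)\Phi(v)\Phi(uv)]=16^{-3}\operatorname{Im}(1+\mathrm ik^{-3/2})^k .$$
The imaginary part equals $(1+k^{-3})^{k/2}\sin(k\arctan k^{-3/2})$, which lies between $k^{-1/2}/2$ and $2k^{-1/2}$. Put $\vartheta=2T/z_1$ and
$$f_A=\Phi(u),\qquad f_Z=\Phi(v),\qquad h=\Phi(uv)-\vartheta. \tag{11}$$
The vectors $u,v,uv$ are pairwise independent, so
$$E[(\tfrac12+f_A)(z_1+f_Z)h]=T-\vartheta z_1/2=0 .$$
Consequently, averaging the likelihood (10) over uniform $u,v$ gives exactly the null law.

**The prior.** Draw $\omega_j=(\xi_j,\alpha_j,\alpha_j')$, $j\le k$, independently and uniformly from $V\times\{\pm1\}^2$. In (11), set
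$$u_j=\alpha_j(-1)^{\langle\xi_j,C_A\rangle},\qquad v_j=\alpha_j'(-1)^{\langle\xi_j,C_Z\rangle}. \tag{12}$$
Then $uv$ is a function of $C_L$, so every draw belongs to $\mathcal M$. Its values at distinct levels of $C_L$ are pairwise independent and uniform under the prior. Hence $E_\nu h$ has mean $-\vartheta$ and variance at most $2/m$, and
$$\Pr(E_\nu h>-\vartheta/2)\lesssim k/m. \tag{13}$$

**Replacing one coordinate at a time.** Let $\mathsf P_j$ be the law of the sample when the first $j$ pairs of coordinates follow (12) and the others are drawn afresh for every subject. Then $\mathsf P_0$ is the null law and $\mathsf P_k$ is the mixture over the prior.

To compare $\mathsf P_{j-1}$ with $\mathsf P_j$, condition on $\omega_1,\dots,\omega_{j-1}$. Under $\mathsf P_{j-1}$, subjects are then independent, and $\bar X_J$ given $L_0$ has a mass function $\bar\ell\ge4^{-J}$. Under $\mathsf P_j$, given also $\omega_j=\omega$, they are independent with mass function $\bar\ell+\Delta_\omega$, where
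$$\Delta_\omega=b_1u_j+b_2v_j+b_3u_jv_j .$$
The coefficients $b_i$ are functions of the observation, do not depend on $\omega$, and are $O(k^{-1/2})$.

For an independent copy $\omega'$, put
$$\Xi=E_\nu\sum_{\bar x}\frac{\Delta_\omega\Delta_{\omega'}}{\bar\ell},\qquad\psi_i=\sum_{\bar x}\frac{b_i\Delta_{\omega'}}{\bar\ell},$$
where $\bar x$ ranges over $\{0,1\}^J$. The $\psi_i$ are functions on $V^2$ of size $O(1/k)$. In terms of their Fourier coefficients, for $\omega=(\xi,\alpha,\alpha')$,
$$\Xi=\alpha\hat\psi_1(\xi,0)+\alpha'\hat\psi_2(0,\xi)+\alpha\alpha'\hat\psi_3(\xi,\xi).$$
Thus $E\Xi=0$ and $|\Xi|\lesssim1/k$. Parseval's identity gives $E\Xi^2\lesssim1/(k^2m)$. Since $1+\Xi\ge0$, the conditional chi-square divergence satisfies
$$E(1+\Xi)^n-1\le Ee^{n\Xi}-1\le\tfrac12n^2E[\Xi^2e^{n|\Xi|}]\lesssim\frac{n^2}{k^2m}e^{O(n/k)}.$$
Take square roots, remove the conditioning and sum over $j$. For a constant $\kappa_0$,
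$$\mathrm{TV}(\mathsf P_0,\mathsf P_k)\le\kappa_0\,\rho^{-1/2}e^{\kappa_0n/k}.$$

Choose $k=\lceil4\kappa_0n/\log\rho\rceil$. The last bound is then at most $\kappa_0\rho^{-1/4}$, and (13) is $O(1/\rho)$. For large $\rho$, Lemma C.1 gives a risk of order at least
$$\vartheta\asymp k^{-1/2}\asymp\min\{1,(\log\rho/n)^{1/2}\}.\qquad∎$$

### C.2 Proof of Proposition 5.2(i)

It suffices to take $m=6n^2$. Write the levels of each summary as $(i,e)\in[m/2]\times\{\pm1\}$. Define random functions $u(C_A),v(C_Z),w(C_L)$, each of the form $(i,e)\mapsto e\sigma_i$, with independent uniform signs for every index and summary. Let $\nu=m^{-3}(1+uvw)$. The three functions are balanced, so the summaries are uniform and pairwise independent.

In (10), use $f_A=u/16$, $f_Z=v/16$ and $h=w/16-\vartheta$, with $\vartheta$ as above for $k=1$. Then $\theta\le-\vartheta/4$.

Consider a sample in which no index $i$ repeats within any summary. Its mixture likelihood factors over subjects. The weight $1+uvw$ turns three independent signs into $(u,v,uv)$. The likelihood therefore equals that of the null law with mutually independent uniform summaries. Under that law, a repeat has probability at most $3n^2/m=1/2$. Lemma C.1 applies. ∎

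## Appendix D: Confounding through Several Treatments

### D.1 A General Construction

Let $2\le q\le K$. Let $Q=(S,B_1,\dots,B_q)$, $x$ and $\lambda$ be independent and finite-valued. Take functions $f_t(x,\lambda,B_t)\in[-1,1]$ and $h(x,S)\in[-3,3]$, and put
$$D(x,Q)=2^{-q}E_\lambda\prod_{t=1}^qf_t(x,\lambda,B_t).$$

**Lemma D.1.** *Let $\vartheta>0$ and $n\ge1536/\vartheta^2$. Assume:*

*(a) $E_xh(x,s)=-\vartheta$ for every $s$.*

*(b) $|E_x[\{1+D(x,Q)\}h(x,S)]|\le1/n$ for every possible value of $Q$.*

*(c) For independent copies $Q_1,\dots,Q_n$, the law of $\{Q_i,D(x,Q_i),h(x,S_i)\}_{i\le n}$ changes by at most $1/16$ in total variation when each $i$ uses its own independent copy of $x$.*

*Let $U$ be independent of $Q$ and uniform on $8n^2$ values. Consider the design with covariate summary $S$, a constant mediator summary, and summary $(U,B_{\min(t,q)})$ for $A_t$. Its risk is at least $\vartheta/1536$.*

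*Proof.* We use shared random masks, as in symmetrically private information retrieval (Gertner et al., 2000). The prior draws $x$ once. Independently for every value of $U$, it draws a copy $\lambda(U)$ of $\lambda$ and signs $\sigma_1(U),\dots,\sigma_q(U)$, uniform subject to having product one.

Under hypothesis $\iota\in\{0,1\}$, give $A_t$ ($t\le q$), $Z_1$ and $Y$ the conditional success probabilities
$$\tfrac12+\tfrac14\sigma_t(U)f_t(x,\lambda(U),B_t),\qquad z_{A_1},\qquad\tfrac12+\tfrac\iota{12}A_1\cdots A_qZ_1h(x,S).$$
All other nodes are fair coins. These laws satisfy (A1). If $\iota=0$, then $\theta=0$. If $\iota=1$ and $E_\nu h\le0$, then $\theta\le E_\nu h/48$.

A value of $U$ repeats with probability at most $1/16$. At that cost in total variation, we may draw the signs and $\lambda$ afresh for each subject. Every nonempty proper subproduct of the signs has mean zero, so
$$\Pr(A_1=a_1,\dots,A_q=a_q\mid x,Q)=2^{-q}\Big\{1+D(x,Q)\prod_t(2a_t-1)\Big\}.$$
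The data now depend on $x$ only through the variables in (c). At a further cost of $1/16$, we may also draw $x$ afresh for each subject.

Subjects are then independent. Their laws under the two hypotheses differ only in $Y$, on the event $A_1\cdots A_qZ_1=1$. By (b), the distance is at most $1/(12n)$ per subject. The original mixtures are therefore within $4/16+1/12<1/2$.

Finally, let $\bar h=n^{-1}\sum_ih(x,S_i)$. By Chebyshev's inequality, $\bar h$ is within $\vartheta/4$ of $E_\nu h(x,S)$, except with probability $144/(n\vartheta^2)$. By (a) and (c), it is within $\vartheta/4$ of $-\vartheta$, except with probability $144/(n\vartheta^2)+1/16$. Thus $\theta\le-\vartheta/96$ with probability at least $3/4$ when $\iota=1$. Apply Lemma C.1. ∎

### D.2 Proof of Theorem 6.1

Let $\mathbb F$ be the field with $512$ elements. We use the following facts from Efremenko (2012), whose vectors come from Grolmusz (2000). There are $\gamma\in\mathbb F$ of order $511$, a set $\Sigma\subset\mathbb Z_{511}\setminus\{0\}$, and $a_t\in\mathbb F$, $b_t\in\mathbb Z_{511}$ for $t=1,2,3$, such that
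$$\sum_ta_t=1,\qquad\sum_ta_t\gamma^{b_tj}=0\quad(j\in\Sigma).$$
For every $k$ there are also $w_1,\dots,w_k\in\mathbb Z_{511}^r$, with $r=\exp\{O(\sqrt{\log k\log\log k})\}$, such that $\langle w_s,w_s\rangle=0$ and $\langle w_s,w_{s'}\rangle\in\Sigma$ for $s\ne s'$.

Take $k=8n^2$. Let $S\in[k]$ and $W\in\mathbb Z_{511}^r$ be independent and uniform, and set $B_t=W+b_tw_S$. Each $B_t$ is independent of $S$. For $x$ uniform on $\{0,1\}^k$, define $e_x(b)=\sum_sx_s\gamma^{\langle w_s,b\rangle}$. The stated properties give
$$\sum_ta_te_x(B_t)=x_S\,\gamma^{\langle w_S,W\rangle}.$$

Let $\lambda$ be uniform on $\mathbb F$, and put $f_t=(-1)^{\operatorname{Tr}\{\lambda a_te_x(B_t)\}}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Orthogonality of characters gives $D=(1-x_S)/8$.

Take $h=1-2x_S-\vartheta$, with $\vartheta=1/17$. Condition (a) holds. So does (b), because
$$E_x[(1+D)h]=\tfrac9{16}(1-\vartheta)-\tfrac12(1+\vartheta)=0 .$$
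Condition (c) holds because $S_1,\dots,S_n$ are distinct with probability at least $15/16$. Lemma D.1 gives a $1$-crossed design with four active summaries, at most $8n^2\,511^r$ levels, and risk bounded away from zero. ∎

## Appendix E: Codes and Hard Designs

### E.1 Proof of Theorem 6.2(i)

Constants here depend on $q,\Gamma,\epsilon$. Write $Q^0=(S,B_1,\dots,B_q)$ for a query and $\zeta=\prod_te_t(x,B_t)$ for the decoded value. Call $(x_S,\zeta)$ the *response*.

For any random element $\mathcal W$, Pinsker's inequality and independence of the message bits give
$$\sum_sE\{E(x_s\mid\mathcal W)^2\}\le2\sum_sI(x_s;\mathcal W)\le2I(x;\mathcal W), \tag{14}$$
where $I$ is mutual information. Taking $\mathcal W$ to be the $qN$ encoded bits shows that $k\epsilon^2\le2qN$. In particular, $k\lesssim N$.

**Step 1: making responses nearly independent.** We use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Put $n'=\lceil512n/\epsilon\rceil$ and $M=\lceil4096n'/\epsilon\rceil$.

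Let $\mathcal W_j$ consist of $j$ independent queries and their responses to the same $x$. Let $H_j$ be the conditional entropy of a further response, given its query and $\mathcal W_j$. By exchangeability, $H_j$ is nonincreasing, and it lies in $[0,\log4]$. Hence some $j\le Mn'$ satisfies $H_j-H_{j+n'}\le(\log4)/M$.

Given $\mathcal W_j$, compare the law of the next $n'$ queries and responses with the law in which each response uses an independent posterior draw of $x$. Let $\mathrm{KL}(\mathcal W_j)$ be the Kullback–Leibler divergence of the first law from the second. The chain rule gives
$$E\,\mathrm{KL}(\mathcal W_j)=\sum_{i=0}^{n'-1}(H_j-H_{j+i})<\epsilon/2048 .$$
Thus $\mathrm{KL}(\mathcal W_j)>1/512$ with probability less than $\epsilon/4$.

Let $\bar x_S$, $\bar\zeta$ and $\beta(Q^0)$ be the two means and the covariance of a fresh response, conditional on $\mathcal W_j$ and its query. Choose $\kappa$ so that $k\ge\kappa n^2$ implies $k\ge8Mn'\log4/\epsilon^2$. Since $I(x;\mathcal W_j)\le j\log4$, (14) gives $E\bar x_S^2\le\epsilon^2/4$. Therefore
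$$E\beta=E[x_S\zeta]-E[\bar x_S\bar\zeta]\ge\epsilon/2 .$$
As $\beta\le1$, we have $E(\beta\mid\mathcal W_j)\ge\epsilon/4$ with probability at least $\epsilon/4$.

We can therefore fix a value of $\mathcal W_j$ with $E(\beta\mid\mathcal W_j)\ge\epsilon/4$ and $\mathrm{KL}(\mathcal W_j)\le1/512$. From now on, $x$ has the corresponding posterior law. Call a query *good* if $\beta(Q^0)\ge\epsilon/8$. Good queries have probability at least $\epsilon/8$.

**Step 2: equalizing the confounding.** Put $\vartheta=2^{-q}\epsilon/64$ and $h=x_S-\bar x_S-\vartheta$. Condition (a) of Lemma D.1 holds. For a good query, define
$$\alpha^*=\frac{2^q\vartheta}{\beta-\vartheta\bar\zeta}\in\Big[\frac\epsilon{128},\frac14\Big],\qquad\tau=\lceil n\log(1/\alpha^*)\rceil .$$
Then $n\le\tau\lesssim n$.

We want to attenuate the decoded value by $\alpha^*$. No single treatment may depend on the whole query, so we split the attenuation between two treatments. Draw $T_1$ uniformly from $\{0,\dots,n-1\}$ and put $T_2=\tau-T_1$. Set
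$$B_t'=(B_t,T_t),\qquad f_t=e^{-T_t/n}e_t(x,B_t)\qquad(t=1,2).$$
For $t>2$, set $B_t'=B_t$ and $f_t=e_t(x,B_t)$. The variable $\lambda$ is not needed.

Now $D=2^{-q}\alpha\zeta$, where $\alpha=e^{-\tau/n}\in[\alpha^*e^{-1/n},\alpha^*]$. Thus
$$|E_x[(1+D)h]|=|2^{-q}\alpha(\beta-\vartheta\bar\zeta)-\vartheta|=\vartheta|\alpha/\alpha^*-1|\le1/n,$$
which is condition (b).

**Step 3: obtaining a crossed design.** Let $\mu$ be the unnormalized law of $(S,B_1',\dots,B_q')$ on good queries. Its mass is at least $\epsilon/8$. The coordinates take values in sets of sizes $m_0=k$, $m_1,m_2\asymp nN$, and $m_t=N$ for $t>2$. Given the query, each of $T_1,T_2$ takes any value with probability at most $1/n$. Hence
$$\mu(S=s,B_t'=b)\lesssim\frac1{m_0m_t}.$$

Put $\eta_0=\epsilon/\{16(q+1)\}$. Whenever a value of coordinate $t\in\{0,\dots,q\}$ has positive remaining mass below $\eta_0/m_t$, delete all tuples containing it. Repeat until there is no such value. Each value is deleted at most once, so at most $\epsilon/16$ of the mass is lost.

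Let $Q$ have the normalized remaining law. Before normalization, every surviving value of coordinate $t$ has mass at least $\eta_0/m_t$. Each pair $(S,B_t')$ therefore satisfies (1), with $\Lambda\lesssim\eta_0^{-2}$.

**Step 4: verifying condition (c).** Copies of $Q$ can be generated by drawing $(Q^0,T_1)$ and accepting the surviving tuples. Acceptance does not depend on $x$ and has probability at least $\epsilon/16$. By Markov's inequality, $n'$ draws contain $n$ acceptances, except with probability at most $1/32$.

By Step 1 and Pinsker's inequality, using an independent $x$ for each of these $n'$ draws costs at most $1/32$ in total variation. The pair $(D,h)$ is determined by the accepted tuple and its response. Condition (c) follows.

Lemma D.1 now gives a design with at most $q+1$ active summaries, $O(n^3N)$ levels and risk at least $\vartheta/1536$. Adjoining the independent variable $U$ does not change the ratios in (1). Enlarging $\kappa$ completes the proof. ∎

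### E.2 Proof of Theorem 6.2(ii)

This direction follows Briët, Dvir and Gopi (2019). If a design has risk above $\eta$, Theorem 4.1 gives $\mathfrak R_n\ge\epsilon$, with $\epsilon\asymp\eta^2$. For $n>\epsilon^{-2}$, the maximum defining $\mathfrak R_n$ is attained at an active summary $C_g$ and some levels $c_1,\dots,c_n$.

For each $x\in\{\pm1\}^n$, choose $f_l(x,\cdot)$ to maximize
$$\frac1n\sum_{s=1}^nx_s\,E_\nu\Big[\prod_{l\ne g}f_l(x,C_l)\,\Big|\,C_g=c_s\Big].$$
By multilinearity, these functions can be taken sign-valued. At most $q$ of the other summaries are active. Pad them with constant summaries to obtain exactly $q$, and absorb all remaining constant factors into the first function.

Given $S=s$, draw these $q$ summaries from $\nu(\cdot\mid C_g=c_s)$. Split level $c$ of $C_l$ into $\lceil m\nu_l(c)\rceil$ positions, store $f_l(x,c)$ at each, and query one of them uniformly. There are at most $2m$ positions per summary. By (1), each is queried with conditional probability at most $\Lambda/m$. This is the required code. ∎

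### E.3 Standard Codes and Proof of Corollary 6.3

We first explain the form of (C1). Concatenating the $q$ words of a $(q,\Gamma,\epsilon)$-code gives a code of length $qN$. Its decoder reads each position with probability $O(1/N)$ and succeeds with probability at least $(1+\epsilon)/2$, averaged over the message and its index. Briët, Dvir and Gopi (2019) convert such an average-case smooth code into a $q$-query locally decodable code, losing only constant factors.

Conversely, Katz and Trevisan (2000) give any locally decodable code a decoder that reads each position with probability $O(1/N)$ and retains its advantage on uncorrupted words. Pad it to exactly $q$ queries with uniform positions. Given its random choices, expand its output in parities of the $q$ bits read. Select one parity uniformly, together with a sign whose mean is its Fourier coefficient. Record these choices by attaching two bits to each queried position. This gives our product form, with length $4N$ and correlation reduced by the factor $2^{-q}$.

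Part (a) of the corollary follows from Theorem 4.1 and the lower bound in Theorem 5.1.

If $\mathcal R_n(q,n^b,\Lambda)$ does not tend to zero, Theorem 6.2(ii) and (C1) give locally decodable codes with $\Omega(n)$ bits and length $O(n^b)$, for infinitely many $n$. With (C2), this proves (b). It also proves one direction of (c).

For the other direction, a family of polynomial length gives, by (C1), $(q,\Gamma,\epsilon)$-codes with $k\to\infty$ and $N\le k^{O(1)}$. Apply Theorem 6.2(i) with $n=\lfloor(k/\kappa)^{1/2}\rfloor$. The number of levels is polynomial in $n$, and the risk stays bounded away from zero along this sequence. ∎
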